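# The Price of Well-Conditioned Differentiable Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

A smoothed dynamic program should stay close to the original one and have a gradient that varies slowly. We determine how well these two goals can be met together, and at what computational cost. Our measure is a scale-free condition number, the normalized product of bias and curvature. For sequences of length $T$ with $S$ states, every regularization of the Viterbi recursion has condition number at least $T/12$. We show that a balanced recursion, with temperatures proportional to subproblem sizes, achieves $O(\log T\log S)$, which is optimal up to the factor $\log T$. The construction is deterministic, has a sparse variant, and extends to all Bellman recursions. On sequences, it multiplies work and memory by about $S$. We prove that this factor is necessary in two models. The condition number is linear in $T$ for every one-pass recursion with at most $S/16-1$ numbers per state, whatever its continuous update rules. It is also linear for every unambiguous program with at most $TS^3/200$ additions, whatever its evaluation order and regularizers.

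## 1 Introduction

Mensch and Blondel (2018) make a dynamic program differentiable by replacing each max in its recursion with a regularized max. The resulting value serves as a loss, and its gradient as a relaxed solution or an attention map. They bound the bias of this operator. They also prove that, among separable regularizers, only entropy preserves associativity. That choice gives the conditional random field (CRF).

Differentiability alone does not make a layer stable. As the temperature decreases, the bias vanishes but the gradient approaches a discontinuous map. The relevant quantity is the *product* of bias and curvature (Nesterov, 2005; Beck and Teboulle, 2012), which controls training time, stability and regret. For a single max, log-sum-exp minimizes this product up to a constant (Samakhoana and Grimmer, 2025). For large structures, Gibbs distributions can be poorly conditioned (Audibert et al., 2014; London et al., 2015). Regularizing the marginals directly avoids the problem (Koolen et al., 2010; Niculae et al., 2018), but replaces the recursion with an iterative solver. We ask how well a dynamic program can be smoothed *by a dynamic program*. Our contributions are as follows.

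1\) We show that every Bellman recursion has an explicit, polynomial-size smoothing with polylogarithmic condition number, and that its gradient can be made sparse (§3).

2\) We show that the usual Viterbi and dynamic time warping (DTW) recursions have linear condition number under any choice of regularizers. For sequences, our replacement is a balanced matrix product in which entrywise square roots precede each multiplication (§4).

3\) We prove that its extra cost is necessary (§5). A topological argument gives a memory threshold for arbitrary continuous one-pass recursions. A combinatorial argument gives a work threshold for unambiguous programs.

| Smoothing of the sequence problem | Additions | Numbers per state | Condition number |
|---|---|---|---|
| Viterbi recursion, any regularizers | $O(TS^2)$ | $1$ | $\ge T/12$ |
| Any one-pass recursion | any | $\le S/16-1$ | $\ge T/216$ |
| Any unambiguous program | $\le TS^3/200$ | any | $\ge T/256$ |
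| Multiscale, in blocks | $O(TS^3)$ | $S+1$ | $O(\sqrt T\log S)$ |
| Multiscale, balanced | $(T-1)S^3$ | $S\lceil\log_2T\rceil$ | $O(\log T\log S)$ |

**Notation.** We write $[n]=\{1,\dots,n\}$. The simplex of $\mathbb R^n$ is $\triangle^n$, with vertices $e_1,\dots,e_n$. The entrywise product is $\circ$, and $F^*$ is the convex conjugate of $F$. Inequalities between arrays are entrywise.

## 2 The condition number of a smoothing

Let $\mathcal Y\subset\mathbb N^{\mathcal E}$ be a finite set of at least two structures, and put
$$\mathrm{LP}(\theta)\triangleq\max_{Y\in\mathcal Y}\langle Y,\theta\rangle,\qquad m\triangleq\max_{Y\in\mathcal Y}\|Y\|_1 .$$
A *smoothing* is a convex differentiable function $F:\mathbb R^{\mathcal E}\to\mathbb R$ whose *bias* and *curvature*
$$\varepsilon\triangleq\sup(F-\mathrm{LP})-\inf(F-\mathrm{LP}),\qquad L\triangleq\sup_{\theta\ne\theta'}\frac{\|\nabla F(\theta)-\nabla F(\theta')\|_1}{\|\theta-\theta'\|_\infty}$$
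are finite. Its *condition number* is
$$\kappa\triangleq\frac{\varepsilon}{m}\cdot\frac{L}{m}.$$
The first factor is the bias per position. The second is the rate at which marginals move, per position, when all potentials are perturbed. Changing the temperature, that is, replacing $F$ by $\gamma F(\cdot/\gamma)$, leaves $\kappa$ unchanged.

**Lemma 1.** *Properties of smoothings*

1. $F^*$ is finite exactly on $\mathrm{conv}(\mathcal Y)$, and varies there by at most $\varepsilon$.
2. $\nabla F(\theta)\in\mathrm{conv}(\mathcal Y)$ and $\langle\nabla F(\theta),\theta\rangle\ge\mathrm{LP}(\theta)-\varepsilon$. In particular, $F$ is non-decreasing.
3. For $Y,Y'\in\mathcal Y$,
$$\frac{F^*(Y)+F^*(Y')}2-F^*\Big(\frac{Y+Y'}2\Big)\ge\frac{\|Y-Y'\|_1^2}{8L}.$$
Hence $\kappa\ge\|Y-Y'\|_1^2/(8m^2)$.

The proof is in §A.1. A constant $\kappa$ is therefore the best possible as soon as two structures differ in a constant fraction of $m$ entries. The norm matters here. If perturbations are measured by their effect on the *total* score of a structure, Gibbs smoothing is nearly optimal (Fan et al., 2025). We measure them per potential, since networks produce potentials locally.

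## 3 Multiscale DP layers

### 3.1 Programs and local smoothings

A *program* is an acyclic circuit with inputs $\theta_e$, binary sum gates, max gates, and one output fed by all gates. A *derivation* of a gate is a tree obtained by unfolding the circuit from that gate, keeping both arguments of each sum and one argument of each max. Counting its leaves gives a vector in $\mathbb N^{\mathcal E}$. In a program for $\mathcal Y$, the derivations of the output give exactly the vectors of $\mathcal Y$. The program is *unambiguous* if each structure has one derivation.

The *degree* $d_g$ of a gate is the largest number of leaves in one of its derivations. Its *depth* $D_g$ is the largest number of max gates on a directed path ending at $g$. The output has degree $m$. We write $D$ for its depth and $n$ for the largest fan-in of a max gate.

A *local smoothing* replaces each max gate $g$ by
$$\max{}_{\Omega_g}(x)\triangleq\max_{q\in\triangle}\ \langle q,x\rangle-\Omega_g(q),$$
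where $\Omega_g$ is continuous and strongly convex. This is the construction of Mensch and Blondel, with a separate regularizer at each gate.

A *policy* $\pi=(q_g)_g$ draws a derivation from the top down, choosing argument $i$ at gate $g$ with probability $q_{g,i}$. By induction over gates,
$$F(\theta)=\max_\pi\ \mathbb E_\pi\Big[\langle Y,\theta\rangle-\sum_{g\text{ visited}}\Omega_g(q_g)\Big].\tag{1}$$
The local gradients $q_g=\nabla\max_{\Omega_g}$ form an optimal policy, and under this policy $\nabla F(\theta)=\mathbb E[Y]$.

### 3.2 Temperatures proportional to degrees

For $\eta\ge0$, define $\omega_\eta$ on $[0,1]$ by $\omega_\eta''(u)=1/(u+\eta)$ and $\omega_\eta(0)=\omega_\eta(1)=0$. Thus $\omega_0(u)=u\log u$, and $\eta>0$ gives the shifted entropy used in online algorithms (Buchbinder et al., 2014). For $\gamma>0$, the *multiscale smoothing* of a program uses
$$\Omega_g(q)\triangleq\gamma\,d_g\sum_i\omega_\eta(q_i).$$
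The local gradient is $q_i=\big(e^{(x_i-\lambda)/(\gamma d_g)}-\eta\big)_+$, where the normalizer $\lambda$ can be found by sorting.

**Theorem 1.** *Depth bounds the condition number*

Let $F$ be the multiscale smoothing of any program, with $0\le\eta\le1/(4nD)$.

1. Bias: $0\le F-\mathrm{LP}\le\gamma mD\log n$.
2. Curvature: $L\le2m/\gamma$. If $\eta=0$, then $\nabla^2F\preceq\mathrm{Diag}(\nabla F)/\gamma$ and $L\le m/\gamma$.
3. Sparsity: if $\eta>0$, then $\nabla F(\theta)$ is a convex combination of structures with score at least $\mathrm{LP}(\theta)-\gamma mD\log(n+n/\eta)$.

In particular $\kappa\le2D\log n$, and $\kappa\le D\log n$ when $\eta=0$.

The proof is in §A.2. For binary structures and $\eta=0$, the layer $\nabla F$ is $1/\gamma$-Lipschitz in Euclidean norm, whatever the size of the problem.

This temperature schedule corresponds to the dilatable global entropy of Farina et al. (2021). For tree-shaped programs and $\eta=0$, the curvature bound is essentially theirs. We apply it to programs with shared subproblems, after changing the program itself.

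### 3.3 Balancing a recursion

A *Bellman recursion* is an acyclic system
$$v_a=\max_{e\text{ with head }a}\Big(\theta_e+\sum_{b\text{ tail of }e}v_b\Big),$$
in which each rule $e\in\mathcal E$ has at most two tails. Its structures count the rules used in a tree rooted at a goal item. This covers paths in a directed acyclic graph (DAG), alignments and context-free parsing.

**Proposition 1.** *Every Bellman recursion has a well-conditioned smoothing*

Every Bellman recursion with $m\ge2$ has a program for the same structures of size $O(|\mathcal E|^3m^3)$, with $D\le2\log_2m+2$ and $n\le2|\mathcal E|m^2$. Its multiscale smoothing satisfies
$$\kappa=O\big(\log m\cdot\log(m|\mathcal E|)\big).$$

The proof (§A.3) is the depth reduction of Valiant et al. (1983). Gima et al. (2025) also combine balanced decompositions with softmax choices, to obtain stable randomized algorithms on graphs of bounded treewidth.

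The bound is optimal up to its logarithms on *every* DAG in which no edge lies on all start-to-end paths. By Menger's theorem, such a graph has two edge-disjoint paths. A longest path shares at most half of its edges with one of them, so Lemma 1 gives $\kappa\ge1/32$.

## 4 Examples of programs

### 4.1 Sequence prediction

A path is a word $(y_0,\dots,y_T)\in[S]^{T+1}$, with $S,T\ge2$. *Layer* $t$ consists of the edges from *position* $t-1$ to position $t$. The edge from state $j$ to state $i$ has weight $\theta_{t,i,j}$, and $\theta_{t,i}\in\mathbb R^S$ is the row of weights entering $i$. Here $m=T$.

Lemma 1 gives $\kappa\ge1/2$. Restricting to $\theta_{t,i,j}=x_i$ yields a smoothing of $T\max_ix_i$, so $\kappa$ is also at least a constant times $\log S$, by the lower bound of Samakhoana and Grimmer (2025) for a single max.

At unit temperature, the CRF has bias at most $(T+1)\log S$. Its Hessian is the covariance of $Y$, so $L\le T^2$ and $\kappa\le(T+1)\log S$. No other regularizer removes the factor $T$.

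**Proposition 2.** *The Viterbi recursion is ill-conditioned*

Every local smoothing of the recursion $v_{t,i}=\max_j(\theta_{t,i,j}+v_{t-1,j})$, with $v_0=0$ and output $\max_iv_{T,i}$, has $\kappa\ge T/12$.

The proof is in §A.5. Now split each interval of layers $I$ into an earlier half $I'$ and a later half $I''$, and use
$$V_{\{t\}}(i,j)=\theta_{t,i,j},\qquad V_I(i,j)=\max_{k\in[S]}\ V_{I''}(i,k)+V_{I'}(k,j),$$
with output $\max_i\max_jV_{[T]}(i,j)$. This is the usual parallel scan (see Rush, 2020). It is unambiguous and has $(T-1)S^3$ sum gates. By Theorem 1, its multiscale smoothing with $\eta=0$ has
$$\kappa\le(\lceil\log_2T\rceil+2)\log S .$$
When $T$ is a power of two, setting $K_I=\exp(V_I/(\gamma|I|))$ gives
$$K_{\{t\}}=e^{\theta_t/\gamma},\qquad K_I=\sqrt{K_{I''}}\,\sqrt{K_{I'}},\qquad F(\theta)=\gamma T\log\sum_{i,j}K_{[T]}(i,j).$$
Exponentials and square roots are entrywise, and the product is a matrix product.

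The square roots break associativity, and some such change is needed. With entropy at a single temperature, every unambiguous program computes the same CRF, to which Proposition 2 applies.

### 4.2 Time-series alignment

After a change of sign, DTW on an $N\times N$ grid is the recursion
$$v_{i,j}=\theta_{i,j}+\max(v_{i-1,j},v_{i-1,j-1},v_{i,j-1}),$$
with out-of-range arguments omitted and $v_{1,1}=\theta_{1,1}$. Here $m=2N-1$.

**Proposition 3.** *The DTW recursion is ill-conditioned*

For $N\ge3$, every local smoothing of this recursion has $\kappa\ge(N-2)^3/(12N^2)$.

The proof is in §A.5. The bound covers soft-DTW and its $\ell_2^2$ variant. In contrast, Proposition 1 gives $\kappa=O(\log^2N)$, since tying the weights of rules that share a head changes neither depth nor fan-in.

## 5 The cost of good conditioning

The balanced scan handles matrices where the Viterbi recursion handles vectors. We now show that this cost is necessary.

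### 5.1 Memory

A function $F$ is computed *in one pass with memory $r\ge1$* if
$$h_{t,i}=\varphi_{t,i}(H_{t-1},\theta_{t,i})\in\mathbb R^r,\qquad H_t=(h_{t,1},\dots,h_{t,S}),\qquad F(\theta)=\psi(H_T).$$
Here $H_0$ is fixed, the maps $\varphi_{t,i}$ are continuous, and $\psi$ is arbitrary. Each state sees its incoming weights and all messages of the previous position. We assume no algebraic structure, and no limit on precision or on the cost of an update.

Local smoothings of the Viterbi recursion have $r=1$. The model also contains continuous semirings on $\mathbb R^r$, learned update rules, and averages of $r$ smoothed runs with fixed perturbations (cf. Berthet et al., 2020).

**Theorem 2.** *Memory threshold*

1. If $S\ge16(r+1)$, every smoothing computed in one pass with memory $r$ has $\kappa\ge T/216$.
2. Memory $r=S+1$ suffices for $\kappa=O(\sqrt T\log S)$. Memory $r=S\lceil\log_2T\rceil$ suffices for $\kappa=O(\log T\log S)$.

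The proof is in §A.6. The idea is that two paths which have been apart for a long time must be merged at a high temperature, because small perturbations accumulate along them. Paths that separated recently can be merged at a low temperature. We use the topological Radon theorem to build one instance on which short messages cannot tell these cases apart at any merge. The recursion then pays the bias of a high temperature about $T/2$ times.

### 5.2 Work

The next bound allows any order of evaluation and any amount of memory.

**Theorem 3.** *Work threshold*

Consider an unambiguous program for the sequence problem with at most $TS^3/200$ sum gates. Each of its local smoothings has $\kappa\ge T/256$.

The proof is in §A.7. Max gates are not counted, and their regularizers need not be separable or symmetric. Together with §4.1, the theorem locates the transition within a constant factor. Between $TS^3/200$ and $TS^3$ additions, the best condition number drops from linear to logarithmic in $T$.

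## 6 Consequences for learning

**Structured prediction.** Suppose the potentials are $Aw$ plus a constant, with $\|Aw\|_\infty\le\|w\|_2$, and that $w$ ranges over the unit ball. Smoothing the structured hinge loss and running $k$ accelerated gradient steps gives error $\varepsilon+O(L/k^2)$ (Nesterov, 2005; Pillutla et al., 2018). After tuning the temperature, $O(\sqrt\kappa/\delta)$ steps give error $\delta$ per position. The multiscale layer thus replaces $\sqrt T$ by $\sqrt{\log T}$ in the iteration bound.

**Online dynamic programming.** Given gains $Z_1,\dots,Z_R$ with $\|Z_t\|_\infty\le1$, play at round $t$ a derivation drawn from the optimal policy at $\Theta_{t-1}=\sum_{s<t}Z_s$. Summing the inequalities
$$\langle\nabla F(\Theta_{t-1}),Z_t\rangle\ge F(\Theta_t)-F(\Theta_{t-1})-L/2$$
bounds the expected regret by $\varepsilon+RL/2$, which is $m\sqrt{2\kappa R}$ at the best temperature. By Proposition 1, this is $m\sqrt R$ up to logarithms for every Bellman recursion. Rahmanian et al. (2017) obtain this order with iterative projections, while the bound for their closed-form method can be larger by about $\sqrt m$.

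## 7 Conclusion

The conditioning of a differentiable dynamic program is limited by the shape of its recursion. No regularizer repairs the standard Viterbi and DTW recursions, whereas balancing and scale-dependent temperatures come within logarithmic factors of the optimum. For sequences, the price is a factor of order $S$ in one-pass memory and in the size of unambiguous programs.

We do not know whether the factor $\log T$ is needed, or whether Theorem 3 extends to ambiguous programs. Our lower bounds concern recursions. They do not apply to general iterative solvers, such as the convex flow algorithm of Chen et al. (2022).

## References

- Alon, Dinur, Friedgut and Sudakov (2004). Graph products, Fourier analysis and spectral techniques. *GAFA*.
- Audibert, Bubeck and Lugosi (2014). Regret in online combinatorial optimization. *Math. Oper. Res.*
- Bajmóczy and Bárány (1979). On a common generalization of Borsuk's and Radon's theorem. *Acta Math. Acad. Sci. Hungar.*
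- Beck and Teboulle (2012). Smoothing and first order methods: a unified framework. *SIAM J. Optim.*
- Berthet, Blondel, Teboul, Cuturi, Vert and Bach (2020). Learning with differentiable perturbed optimizers. *NeurIPS*.
- Buchbinder, Chen and Naor (2014). Competitive analysis via regularization. *SODA*.
- Chen, Kyng, Liu, Peng, Probst Gutenberg and Sachdeva (2022). Maximum flow and minimum-cost flow in almost-linear time. *FOCS*.
- Fan, Maiti, Jamieson, Ratliff and Farina (2025). On the universal near optimality of Hedge in combinatorial settings. arXiv:2510.17099.
- Farina, Kroer and Sandholm (2021). Better regularization for sequential decision spaces. arXiv:2105.12954.
- Gima, Kumabe and Yoshida (2025). Courcelle's theorem for Lipschitz continuity. arXiv:2506.21118.
- Koolen, Warmuth and Kivinen (2010). Hedging structured concepts. *COLT*.
- London, Huang and Getoor (2015). The benefits of learning with strongly convex approximate inference. *ICML*.
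- Mensch and Blondel (2018). Differentiable dynamic programming for structured prediction and attention. arXiv:1802.03676.
- Nesterov (2005). Smooth minimization of non-smooth functions. *Math. Program.*
- Niculae, Martins, Blondel and Cardie (2018). SparseMAP: differentiable sparse structured inference. arXiv:1802.04223.
- Pillutla, Roulet, Kakade and Harchaoui (2018). A smoother way to train structured prediction models. *NeurIPS*.
- Rahmanian, Warmuth and Vishwanathan (2017). Online dynamic programming. arXiv:1706.00834.
- Rush (2020). Torch-Struct: deep structured prediction library. *ACL*.
- Samakhoana and Grimmer (2025). An elementary proof of the near optimality of LogSumExp smoothing. arXiv:2512.10825.
- Sauer (1972). On the density of families of sets. *J. Combin. Theory A*.
- Valiant, Skyum, Berkowitz and Rackoff (1983). Fast parallel computation of polynomials using few processors. *SIAM J. Comput.*

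# Appendix

## A Proofs

### A.1 Proof of Lemma 1 (properties of smoothings)

Choose $a$ with $\mathrm{LP}+a\le F\le\mathrm{LP}+a+\varepsilon$. Conjugating gives $-a-\varepsilon\le F^*\le-a$ on $\mathrm{conv}(\mathcal Y)$, and $F^*=+\infty$ elsewhere. This is property 1.

Property 2 follows from the equality $\langle\mu,\theta\rangle=F(\theta)+F^*(\mu)$ at $\mu=\nabla F(\theta)$.

For property 3, the bound $F(\theta+Z)+F(\theta-Z)\le2F(\theta)+L\|Z\|_\infty^2$ gives
$$F^*(Y)+F^*(Y')\ge\langle Y+Y',\theta\rangle-2F(\theta)+\langle Y-Y',Z\rangle-L\|Z\|_\infty^2 .$$
Take the supremum over $\theta$ and $Z$, and divide by two. The bound on $\kappa$ then follows from property 1. ∎

### A.2 Proof of Theorem 1 (depth bounds the condition number)

Let $v_g$ be the smoothed value of gate $g$. We index the arguments of a gate by $i$.

**Bias.** The function $\omega_0-\omega_\eta$ is convex and vanishes at $0$ and $1$, so $\omega_\eta\ge\omega_0$. Hence $\Omega_g\ge-\gamma d_g\log n$. Since $\Omega_g$ vanishes at the vertices, a max gate satisfies
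$$\max_iv_i\le v_g\le\max_iv_i+\gamma d_g\log n.\tag{2}$$
At a sum gate, degrees add and $D_i\le D_g$. At a max gate, $d_i\le d_g$ and $D_i\le D_g-1$. By induction, $v_g$ exceeds its unsmoothed value by an amount in $[0,\gamma d_gD_g\log n]$.

**Curvature.** Restrict all quantities to a line $s\mapsto\theta+sZ$, and denote derivatives in $s$ by dots. The functions $\dot v_g$ and the local gradients $q$ are Lipschitz, so they are all differentiable at almost every $s$. Fix such an $s$. Since $\nabla v_g$ is an average of derivations, $|\dot v_g|\le d_g\|Z\|_\infty$. We prove by induction that
$$\gamma\ddot v_g\le\langle\nabla v_g,Z\circ Z\rangle-\frac{\dot v_g^2}{d_g}+4\eta nD_gd_g\|Z\|_\infty^2.\tag{3}$$

At an input, both sides vanish. At a sum gate, add the inequalities for the two arguments and use
$$\frac{\dot v_1^2}{d_1}+\frac{\dot v_2^2}{d_2}\ge\frac{(\dot v_1+\dot v_2)^2}{d_1+d_2}.$$

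At a max gate, $\nabla v_g=\sum_iq_i\nabla v_i$ and $\ddot v_g=\sum_iq_i\ddot v_i+\sum_i\dot q_i\dot v_i$. If $q_i=0$, then $q_i$ is at a minimum and $\dot q_i=0$. Across the indices with $q_i>0$, the quantity $v_i-\gamma d_g\omega_\eta'(q_i)$ takes a common value, and this remains true near $s$. Differentiating gives
$$\gamma d_g\dot q_i=(q_i+\eta)(\dot v_i-\lambda)$$
for some $\lambda$. Since $\sum_i\dot q_i=0$, the number $\lambda$ is the mean of these $\dot v_i$ with weights $q_i+\eta$. A mean minimizes the weighted sum of squared deviations, so replacing $\lambda$ by $\dot v_g$ yields
$$\gamma\sum_i\dot q_i\dot v_i=\frac1{d_g}\sum_{i:\,q_i>0}(q_i+\eta)(\dot v_i-\lambda)^2\le\frac{\sum_iq_i\dot v_i^2-\dot v_g^2}{d_g}+4\eta nd_g\|Z\|_\infty^2 .$$
Add the $q$-average of (3) over the arguments. Because $d_i\le d_g$, the terms $-q_i\dot v_i^2/d_i$ absorb the terms $q_i\dot v_i^2/d_g$. Together with $D_i\le D_g-1$, this proves (3).

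At the output, $\|\nabla F\|_1\le m$, so (3) gives $\gamma\ddot F\le(1+4\eta nD)\,m\|Z\|_\infty^2$. For a convex function, this bound along all lines is equivalent to $L\le(1+4\eta nD)m/\gamma$. When $\eta=0$, $F$ is infinitely differentiable and (3) gives the Hessian bound.

**Sparsity.** Let $\eta>0$ and $q_i>0$. The optimality conditions give, for every $j$,
$$v_j-v_i\le\gamma d_g\big(\omega_\eta'(q_j)-\omega_\eta'(q_i)\big)\le\gamma d_g\log(1+1/\eta).$$
By (2), $v_i\ge v_g-\gamma d_g\log(n+n/\eta)$. By induction, every derivation of $g$ with positive probability has score at least $v_g-\gamma d_gD_g\log(n+n/\eta)$. The claim follows from $F\ge\mathrm{LP}$. ∎

### A.3 Proof of Proposition 1 (balancing)

The size of a tree is its number of rules. A *context* is a tree with one subtree removed, which leaves a hole. For $1\le k\le m$, create two kinds of max gates:

- $V(a,k)$, for trees of size $k$ rooted at item $a$;
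- $C(a,b,k)$, for contexts of size $k$ rooted at $a$ with a hole at item $b$.

**Splitting a tree.** In a tree of size $k$, take a deepest rule $e$ whose subtree has size greater than $k/2$. Removing $e$ leaves a possibly empty context and at most two trees, each of size at most $k/2$.

**Splitting a context.** In a context of size $k$, follow the path from the root to the hole. Take the last rule $e$ for which the context above $e$ has size at most $k/2$. Removing $e$ leaves two possibly empty contexts of size at most $k/2$, and at most one tree, of size less than $k$.

**The program.** Each gate maximizes, over all splits of the corresponding form, the sum of $\theta_e$ and the gates of the nonempty pieces. A split is specified by $e$, at most two sizes and, for a context, the tail leading to the hole. There are at most $2|\mathcal E|m^2$ splits. Every tree or context has a split, and matching pieces always reassemble into a valid tree or context. Each gate therefore generates exactly the intended vectors.

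The output is $\max_kV(\text{goal},k)$. We discard gates that have no derivation or do not feed the output. There are $O(|\mathcal E|^2m)$ max gates, which gives the size bound. By induction on $k$, the depth of $V(\cdot,k)$ is at most $2\log_2k+1$, and that of $C(\cdot,\cdot,k)$ is at most $2\log_2k+2$. Theorem 1 concludes the proof. ∎

### A.4 A lower bound for unambiguous programs

Consider an unambiguous program for $\mathcal Y\subset\{0,1\}^{\mathcal E}$. A gate occurs at most once in a derivation, since otherwise repeating its subderivation would produce an entry larger than one.

For distinct arguments $i,j$ of a max gate $g$, call $(Y,Y')$ a *witness* if:

- (a) their derivations agree outside the subtree at $g$, and choose $i$ and $j$ at $g$;
- (b) no other structure is supported in $\mathrm{supp}(Y)\cup\mathrm{supp}(Y')$.

Let $\delta_g(i,j)$ be the largest value of $\|Y-Y'\|_1$ over witnesses. Set it to zero if there is none, or if $i=j$.

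**Lemma 2.** *Long alternatives force bias*

For every local smoothing and every policy, with $P(g)$ the probability of visiting $g$,
$$8\varepsilon L\ge\sum_gP(g)\sum_{i,j}q_{g,i}\,q_{g,j}\,\delta_g(i,j)^2 .$$

*Proof.* Let $J_g(q)=\sum_iq_i\Omega_g(e_i)-\Omega_g(q)$, which is concave and non-negative. Let $c(Y)$ be the sum of $\Omega_g(e_i)$ over the choices $(g,i)$ in the derivation of $Y$. The expected penalty of a policy in (1) is
$$C(\pi)=\mathbb E_\pi[c(Y)]-\sum_gP(g)J_g(q_g).$$
Policies form a compact set, on which $C(\pi)$ and $\mathbb E_\pi[Y]$ are continuous. By (1) and biconjugation, $F^*(\mu)$ is the least average penalty of a mixture of policies with mean $\mu$.

A structure $Y$ is an extreme point of $\mathrm{conv}(\mathcal Y)$ and has one derivation. Every policy in a mixture with mean $Y$ is therefore deterministic at the gates it visits. Hence $F^*(Y)=c(Y)$. By Lemma 1, every policy satisfies
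$$\varepsilon\ge\mathbb E_\pi[F^*(Y)]-F^*(\mathbb E_\pi[Y])\ge\sum_gP(g)J_g(q_g).\tag{4}$$

Now let $(Y,Y')$ be a witness for $(g,i,j)$. By (b), each policy in a mixture with mean $(Y+Y')/2$ produces only $Y$ and $Y'$. If it randomizes at a visited gate, it produces two derivations that first differ at that gate. By (a) and unambiguity, that gate must be $g$. Its penalty is thus
$$\lambda c(Y)+(1-\lambda)c(Y')-J_g(\lambda e_i+(1-\lambda)e_j),$$
where $\lambda$ is its probability of producing $Y$. This expression is convex in $\lambda$, and $\lambda$ averages to $1/2$ over the mixture. Therefore
$$J_g\Big(\frac{e_i+e_j}2\Big)\ge\frac{F^*(Y)+F^*(Y')}2-F^*\Big(\frac{Y+Y'}2\Big)\ge\frac{\|Y-Y'\|_1^2}{8L}.$$
Finally, write $q=\sum_{i,j}q_iq_j(e_i+e_j)/2$ and apply the concavity of $J_g$ in (4). ∎

### A.5 Proofs of Propositions 2 and 3 (standard recursions)

**Viterbi.** Suppose two paths differ at every position $0,\dots,t-1$ and agree afterwards. They share no node before position $t$, so their edges support no third path. They satisfy (b), and their distance is $2t$.

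At gate $(t,i)$, for arguments $j\ne j'$, take the prefixes $(j,\dots,j,i)$ and $(j',\dots,j',i)$ with a common suffix. This is a witness, so $\delta\ge2t$. Under the uniform policy, one gate is visited for each $t$. Lemma 2 gives
$$8\varepsilon L\ge\sum_{t=1}^T\Big(1-\frac1S\Big)4t^2\ge\frac{2T^3}3 ,$$
that is, $\kappa\ge T/12$. ∎

**DTW.** For $3\le i\le N$, take the alignment
$$(1,1),(1,2),\dots,(1,i-1),(2,i),\dots,(i,i),(i+1,i+1),\dots,(N,N)$$
and its transpose. Within the union of their cells, every cell other than $(1,1)$ has at most one successor. They form a witness at gate $(i,i)$, with distance $4(i-2)$.

Use the policy that moves from $(i,i)$ to $(i-1,i)$ or $(i,i-1)$ with equal probabilities, and then to $(i-1,i-1)$. Lemma 2 gives
$$8\varepsilon L\ge\sum_{i=3}^N8(i-2)^2\ge\frac{8(N-2)^3}3 .$$
Since $m\le2N$, the result follows. ∎

### A.6 Proof of Theorem 2 (memory threshold)

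We use two classical results.

- *Topological Radon theorem* (Bajmóczy and Bárány, 1979). Every continuous map $\triangle^{r+2}\to\mathbb R^r$ takes the same value at two points with disjoint supports.
- *Sauer–Shelah lemma* (Sauer, 1972). A family of subsets of $[p]$ that shatters no set of size $d+1$ has at most $\sum_{j\le d}\binom pj$ members.

We combine them as in the standard bound on the number of dichotomies realized by half-spaces.

**Lemma 3.** *A partition that no message detects*

Let $r\ge1$ and $p\ge8(r+1)$, and let $f_1,\dots,f_{2p}:\triangle^p\to\mathbb R^r$ be continuous. There is a set $A\subset[p]$ such that, for every $i$, some $x_i^+$ supported in $A$ and some $x_i^-$ supported in $[p]\setminus A$ satisfy $f_i(x_i^+)=f_i(x_i^-)$.

*Proof.* Let $\mathcal F_i$ be the family of sets $A$ that fail for $f_i$. Let $W\subset[p]$ have size $r+2$. Radon's theorem gives $x,x'$ with disjoint supports in $W$ and $f_i(x)=f_i(x')$. No $A\in\mathcal F_i$ can satisfy $A\cap W=\mathrm{supp}(x)$, so $\mathcal F_i$ does not shatter $W$. The binary entropy of $1/8$ is less than $0.55$, and hence
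$$|\mathcal F_i|\le\sum_{j\le p/8}\binom pj\le2^{0.55p}.$$
For $p\ge16$ we have $2p\cdot2^{0.55p}<2^p$. Some set therefore lies in none of the families. ∎

**The base instance.** Put $p=\lfloor S/2\rfloor$ and $K=\lfloor T/2\rfloor$, and fix $M\ge T^2/(2L)$. An edge of weight $-M$ is *closed*, and an edge of larger weight is *open*. The *live* states are $[p]$ at even positions and $[2p]$ at odd positions. In the base instance, every edge with a non-live endpoint is closed.

For $x\in\triangle^p$, define a row $w(x)\in[-M,0]^S$ by
$$w_j(x)=-M\Big(1-\frac{x_j}{\|x\|_\infty}\Big)\ \text{ for }j\le p,\qquad w_j(x)=-M\ \text{ for }j>p.$$
This row is continuous in $x$, has a zero entry, and is open exactly on $\mathrm{supp}(x)$.

For $k=1,\dots,K$, build two layers as follows. The earlier layers have already fixed $H_{2k-2}$.

- *Layer $2k-1$.* Apply Lemma 3 to $f_i(x)=\varphi_{2k-1,i}(H_{2k-2},w(x))$, for $i\in[2p]$. This gives a set $A_k$ and points $x_{k,i}^\pm$. Give each live state $i$ the row $w(x_{k,i}^+)$.
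- *Layer $2k$.* Give each live state $i$ edges of weight zero from states $2i-1$ and $2i$. Close all other edges.

Every live state is reached from position $0$ by a path of weight zero.

For $0\le k\le K$, let $\mathcal I_k$ be the set of instances that agree with the base instance on layers $1,\dots,2k$, and whose later edges are closed except along one path of weight zero. This path, the *suffix*, runs from a live state at position $2k$ to position $T$. Every such instance has $\mathrm{LP}=0$.

**Claim.** Let $k\ge1$, $\ell=2k-1$ and $s=\ell^2/(2L)$. For each $\theta\in\mathcal I_k$, there is $\theta'\in\mathcal I_{k-1}$ with
$$F(\theta')\le F(\theta)-\frac{\ell^2}{8L}+\frac{s\varepsilon}M.\tag{5}$$

**Step 1: rerouting into two disjoint components.** Color the states at positions $0,\dots,\ell$ with signs. Non-live states are colored arbitrarily, and live states as follows.

- At position $2j-2$, for $j\le k$, states in $A_j$ are $+$ and the others are $-$.
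- At position $2j-1$, for $j<k$, states $2i-1$ and $2i$ take the color of state $i$ at position $2j$.
- At position $\ell$, odd-numbered states are $+$ and even-numbered states are $-$.

Obtain $\tilde\theta$ from $\theta$ by giving each live state $i$ of color $-$ at position $2j-1$, for $j\le k$, the row $w(x_{j,i}^-)$. In $\tilde\theta$, every open edge of layers $1,\dots,\ell$ joins states of the same color.

By the choice of $x^\pm_{j,i}$ and induction on positions, $\theta$ and $\tilde\theta$ produce the same messages. Consequently,
$$F(\tilde\theta+X)=F(\theta+X)\quad\text{for every }X\text{ supported on layers after }\ell.\tag{6}$$

**Step 2: a small penalty on every layer.** For a color $c$, let $Z^c$ be the indicator of the edges in layers $1,\dots,\ell$ that end at a state of color $c$. Every path satisfies $\langle Y,Z^++Z^-\rangle=\ell$. Since $\nabla F(\tilde\theta)\in\mathrm{conv}(\mathcal Y)$, some color $c$ has $\langle\nabla F(\tilde\theta),Z^c\rangle\ge\ell/2$. The curvature bound gives
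$$F\Big(\tilde\theta-\frac s\ell Z^c\Big)\le F(\tilde\theta)-\frac s2+\frac{Ls^2}{2\ell^2}=F(\tilde\theta)-\frac{\ell^2}{8L}.\tag{7}$$

**Step 3: moving the penalty to one layer.** Let $B$ be the indicator of the open edges in layer $2k$ that start at a state of color $c$. Put $\xi=\tilde\theta-sB$.

A path using only open edges of $\tilde\theta$ keeps one color through position $\ell$, so it satisfies $\langle Y,Z^c/\ell-B\rangle=0$. Any other path satisfies $\langle Y,Z^c/\ell-B\rangle\le1$ and $\langle Y,\xi\rangle\le-M$.

The first state of the suffix has predecessors of both colors, each reached by a path of weight zero in $\tilde\theta$. Since $\xi\le0$, it follows that $\mathrm{LP}(\xi)=0$. Write $\nabla F(\xi)$ as an average of paths. Lemma 1 gives $\langle\nabla F(\xi),\xi\rangle\ge-\varepsilon$, so paths using a closed edge have total mass at most $\varepsilon/M$. By convexity,
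$$F(\xi)-F\Big(\tilde\theta-\frac s\ell Z^c\Big)\le s\,\langle\nabla F(\xi),Z^c/\ell-B\rangle\le\frac{s\varepsilon}M.$$
Combining this with (6) and (7), we obtain
$$F(\theta-sB)\le F(\theta)-\frac{\ell^2}{8L}+\frac{s\varepsilon}M .$$

**Step 4: extending the suffix.** In $\theta$, extend the suffix backwards to its predecessor of color $-c$, and then along one more edge of weight zero. Close all other edges of layers $2k-1$ and $2k$. The result $\theta'$ belongs to $\mathcal I_{k-1}$. Since $M\ge s$, we have $\theta'\le\theta-sB$. As $F$ is non-decreasing, (5) follows.

**Conclusion of part 1.** Start from any instance in $\mathcal I_K$ and apply the claim $K$ times. Both the first and the last instance have $\mathrm{LP}=0$, so their values of $F$ differ by at most $\varepsilon$. Hence
$$\varepsilon\ge\frac1{8L}\sum_{k=1}^K(2k-1)^2-\frac{KT^2\varepsilon}{2LM}.$$
The numbers $\varepsilon$ and $L$ do not depend on $M$, so we may let $M\to\infty$. The sum is at least $K^3$, and $K\ge T/3$. Thus $\varepsilon L\ge T^3/216$.

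**Part 2.** Evaluate the balanced scan from left to right. After layer $t$, keep the matrices $V_I$ for the maximal intervals of the recursion tree contained in $[t]$. There are at most $\lceil\log_2T\rceil$ of them, and state $i$ stores row $i$ of each. Row $i$ of a newly completed matrix depends only on $\theta_{t,i}$ and the stored matrices, as the model requires.

For memory $S+1$, cut the layers into blocks of length at most $\lceil\sqrt T\rceil$, using at most $\lceil\sqrt T\rceil$ blocks. Build the matrix of each block from left to right, then combine it with the vector of values at the previous block boundary. State $i$ stores one row of the matrix and one entry of the vector. This program has depth $O(\sqrt T)$ and fan-in $S$, so Theorem 1 applies. ∎

### A.7 Proof of Theorem 3 (work threshold)

Since $\kappa\ge1/2$ always holds, we may assume $T\ge100$. We need the following standard spectral fact (cf. Alon et al., 2004).

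**Lemma 4.** *Dense sets contain disjoint words*

If $A,A'\subset[S]^k$ have densities $\alpha,\alpha'>1/S$, then some word of $A$ and some word of $A'$ differ in every coordinate.

*Proof.* Consider the random walk that moves each coordinate to a uniformly chosen different symbol. Its eigenvalues on functions of mean zero are $(-1/(S-1))^j$, for $1\le j\le k$. From the uniform distribution, the probability of starting in $A$ and moving into $A'$ is therefore at least
$$\alpha\alpha'-\frac{\sqrt{\alpha(1-\alpha)\alpha'(1-\alpha')}}{S-1}.$$
This is positive when $\alpha,\alpha'>1/S$. ∎

**The layers of a gate.** Fix a gate $g$, and fix the rest of one derivation containing it. Every derivation of $g$ completes this to a path. All derivations of $g$ therefore use one edge from each layer of a fixed set $I_g$. They also have the same state at every *boundary* of $I_g$, meaning a position $a\in[T-1]$ such that exactly one of the layers $a,a+1$ lies in $I_g$.

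Use the policy that chooses each argument in proportion to its number of derivations. By unambiguity, it produces a uniform path. Given a visit to $g$, the derivation below $g$ is uniform and independent of the rest. Every derivation of the output contains $T-1$ sum gates.

**Most additions extend a prefix or a suffix by one layer.** Call a sum gate $h$ *rare* if $P(h)\le2/S^3$. The expected number of rare gates visited is at most $T/100$.

If the layer sets of the two arguments have at least three distinct boundaries in total, a visit fixes three states, and the gate is rare. Call an interval of layers *interior* if it contains neither $1$ nor $T$. A gate that is not rare has one of three forms:

1. It joins a prefix and a suffix. Layers $1$ and $T$ first meet there, so this occurs at most once per derivation.
2. It joins an interior interval and its complement. This also occurs at most once.
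3. It joins a prefix or a suffix to an adjacent interior interval.

Call a gate *good* if it is not rare, has the third form, and its interior interval is a single layer. Call all other sum gates *bad*.

Each of the three forms contains layer $1$ or layer $T$. An interior interval of length at least two therefore contains a rare gate in its subderivation. Within one derivation, distinct gates of the third form have disjoint interior intervals. The expected number $b$ of bad gates thus satisfies
$$b\le2+2\cdot\frac T{100}\le\frac T{25}.$$

For $1\le a\le T-2$, let $E_a$ be the event that the derivation contains a good gate extending a prefix of $a$ layers. Define $E_a'$ likewise for suffixes. Fewer than $T/2$ good gates in a derivation have $a<T/4$, so
$$\sum_{a\ge T/4}\big(P(E_a)+P(E_a')\big)\ge\frac T2-1-b.\tag{8}$$

**Good gates have dense prefixes.** Let a good gate extend a prefix of $a$ layers. The derivations of its prefix argument correspond to distinct words $(y_0,\dots,y_{a-1})$. Let $\rho$ be the density of this set of words. A visit to the gate requires one of these words and also fixes $y_a$ and $y_{a+1}$. Its probability is at most $\rho/S^2$. Since the gate is not rare,
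$$\rho>2/S.\tag{9}$$

**Finding witnesses.** Fix $a\ge T/4$. On $E_a$, let $g$ be the prefix argument of the good gate, so that $I_g=[a]$. Follow the derivation down from $g$ to its first sum gate $h$. Independently resample the derivation below $g$, and let $h'$ be its first sum gate.

Declare *success* if $h$ and $h'$ are both good and the two samples have different states at position $a-1$. By (9), each value of that state has conditional probability at most $1/(S\rho)<1/2$. Let $\beta_a$ be the probability that a derivation contains a bad gate with layer set $[a]$. The two samples have the same law, so
$$P(\text{success})\ge\tfrac12P(E_a)-2\beta_a.\tag{10}$$

On success, $h\ne h'$, because each of these gates fixes the state at position $a-1$. The two descents therefore first separate at a max gate $f$ with $I_f=[a]$, by choosing distinct arguments $i$ and $j$.

By (9) and Lemma 4, the prefix arguments of $h$ and $h'$ contain words that differ at all positions $0,\dots,a-2$. Complete these words through $h$ and $h'$, and identically outside the subtree at $f$. The resulting paths differ exactly at positions $0,\dots,a-1$. As in §A.5, they form a witness, and so $\delta_f(i,j)\ge2a\ge T/2$.

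The probability that the descents first separate at $f$, with choices $i$ and $j$, is at most $P(f)q_{f,i}q_{f,j}$. Hence
$$\sum_{f:\,I_f=[a]}P(f)\sum_{i,j}q_{f,i}\,q_{f,j}\,\delta_f(i,j)^2\ge\frac{T^2}4\,P(\text{success}).$$

**Conclusion.** The same argument applies to suffixes. Different lengths and sides involve different layer sets, so no max gate is counted twice. For the same reason, the probabilities $\beta_a$ and their suffix analogues sum to at most $b$. Lemma 2, (8) and (10) give
$$8\varepsilon L\ge\frac{T^2}4\Big(\frac T4-\frac12-\frac{5b}2\Big)\ge\frac{T^2}4\cdot\frac T8 .$$
Therefore $\kappa=\varepsilon L/T^2\ge T/256$. ∎
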